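# A Kraft Inequality for Retransmissions to Mobile Users in Cache-enabled Small Cell Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—** The caching probabilities that maximize the *hit probability* of a small cell network depend strongly on the number $n$ of transmissions allowed per request. In this work, we ask how far coding can improve on them, and whether it can remove this dependence. For infinitely mobile users and independent files of equal size, we prove a Kraft-type inequality linking the outage probabilities of all files at all $n$. It holds for every placement, including location-dependent and nonlinear codes across files. Under cache-agnostic cell selection, uncoded placements that fill the caches meet it with equality. For that policy, uncoded caching is optimal for all libraries, cache sizes and popularities if and only if $np_{\rm c}\le1$, where $p_{\rm c}$ is the coverage probability. We then suppose that $n$ is only known to be at most $M$, with Zipf parameter $0<\gamma<1$, a fixed cache size and a library much larger than $M$. Against the uncoded placement tuned to $n$, the best scheme loses a worst-case factor asymptotic to $\gamma^\gamma(\ln M)^{1-\gamma}/\Gamma(\gamma)$, and an uncoded placement attains this.

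***Index Terms*—** Stochastic geometry, small cell caching, retransmissions, coded placement, hit probability, Kraft inequality.

## I. Introduction

A user moving through a dense network of *small cell base stations (SCBSs)* meets a new cache at each retransmission. Krishnan, Afshang and Dhillon [1] showed that this changes what should be stored. Popular files dominate the optimal placement when few transmissions are allowed, and the placement flattens as the limit grows. Their optimization is over whole files and a single known limit $n$. Since a user can combine what it receives from different caches, coded content might do better, and might even serve many values of $n$ at once. Deciding this calls for a bound that applies to all codes.

*Prior work:* Results on coding for randomly accessed storage fall into two groups. The first treats a single file or a specified family of codes. Linear coding for planar caches is studied in [3], [4], as an alternative to probabilistic placement such as [2]. For one file on unreliable nodes, replication is optimal when the access probability is small enough [5]. For large fountain codes under iterative decoding, uncoded symbols are optimal when at most half of the inputs are wanted [6]. In DNA storage, coding across files lowers the mean number of random samples needed to recover one file [7]. Asymptotically, this mean is at least $\pi/4$ times its uncoded value for symmetric linear ensembles [8], [9].

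The second group allows arbitrary codes but requires deterministic recovery. If packets have the size of $L$ files and *every* set of $n_i$ packets determines file $i$, then $\sum_i1/n_i\le L$ [10], [11]. This bound does not describe probabilistic caching, where the number of caches needed is random. We know of no earlier inequality that covers all codes, involves the whole distribution of this number, and is tight for every uncoded placement.

*Contributions:* For the infinite mobility model, we prove such an inequality (Theorem 1). The main step compares the time at which a file is first recovered with the time at which recovery first survives the loss of any one transmission. Under cache-agnostic cell selection, we deduce that a common factor $1/n$ separates the power-law distributions of the limit for which coding never helps from those for which it can, and we find the exact threshold for a known limit (Theorem 2 and Corollaries 1 and 2). Under both policies of [1], we find the asymptotic price of an unknown limit, constant included, for large Zipf libraries with $0<\gamma<1$ (Theorem 3).

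## II. System Model

As in [1], the SCBSs form a homogeneous Poisson point process of density $\lambda$, with Rayleigh fading, path loss exponent $\alpha>2$ and SIR threshold $T>0$. The library consists of independent files $W_1,\dots,W_K$, each uniform on $F$ bits. Entropies are measured in units of $F$ bits. File $i$ is requested with probability $\pi_i$, and Zipf popularity means $\pi_i\propto i^{-\gamma}$.

Each SCBS stores $LF$ bits, where $1\le L<K$ is an integer. These bits are the value of an arbitrary *encoding map* of the whole library. A *scheme* is any assignment of maps to SCBSs. It may be random, spatially correlated and dependent on the locations, but it is independent of the file contents and the fading. An *uncoded placement* stores file $i$ with probability $b_i$, independently across SCBSs. Every $\mathbf b\in[0,1]^K$ with $\sum_ib_i\le L$ can be realized in this way [2].

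*Retransmissions:* Under infinite mobility, each transmission sees an independent copy of the network, its maps and its fading. A file is *recovered* from a set of transmissions if, given the maps, it is a function of the data received in them. Let $o_i(n)$ be the probability that file $i$ is not recovered from $n$ transmissions. The hit probability is

$$\mathtt P_{\rm hit}(n)=\sum_{i=1}^K\pi_i\,(1-o_i(n)).$$

*Cell Selection Policy:* Define

$$\rho_1=T^{2/\alpha}\int_{T^{-2/\alpha}}^\infty\frac{du}{1+u^{\alpha/2}},\qquad \rho_2=T^{2/\alpha}\int_0^{T^{-2/\alpha}}\frac{du}{1+u^{\alpha/2}}<1.$$

Policy $\mathcal P1$ (cache-agnostic) uses the closest SCBS. The transmission is *covered*, meaning that the SIR exceeds $T$, with probability $p_{\rm c}=1/(1+\rho_1)$ [12]. Policy $\mathcal P2$ (cache-aware) uses the closest SCBS holding the file.

Our converse bounds grant the user more than this. Under $\mathcal P1$, a covered user reads the map and the entire cache of the closest SCBS. Under $\mathcal P2$, it reads those of *all* SCBSs whose SIR exceeds $T$. Let $\mu$ be the mean number of caches read per transmission. Then $\mu=p_{\rm c}$ under $\mathcal P1$, while under $\mathcal P2$ the Campbell–Mecke formula gives

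$$\mu=\int_0^\infty2\pi\lambda r\,e^{-\pi\lambda r^2(\rho_1+\rho_2)}dr=\frac1{\rho_1+\rho_2}.$$

Our constructions use the original policies and send only $F$ bits per transmission. By [1], an uncoded placement then delivers file $i$ in one transmission with probability $f(b_i)$, where

$$f(b)=\frac{\mu b}{1+\kappa b},\tag{1}$$

with $\kappa=0$ under $\mathcal P1$ and $\kappa=\mu(1-\rho_2)$ under $\mathcal P2$. The optimum studied in [1, Theorems 1 and 2] is

$$\mathtt P^*(n)=\max_{\mathbf b}\sum_{i=1}^K\pi_i\big(1-(1-f(b_i))^n\big).$$

## III. Hit Probability

We first bound the outage probabilities of an arbitrary scheme. We then apply the bound to known, random and unknown transmission limits.

### A. Arbitrary placements

Define the *effective success probability* of file $i$ as

$$s_i=\exp\Big(-\sum_{n\ge1}\frac{o_i(n)}n\Big)\in[0,1].\tag{2}$$

If $o_i(n)=(1-s)^n$ for all $n$, then $s_i=s$.

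**Theorem 1 (Kraft inequality).** *Under either policy, every scheme satisfies*

$$\sum_{i=1}^K\exp\Big(-\sum_{n\ge1}\frac{o_i(n)}n\Big)\le\mu L.\tag{3}$$

*Under $\mathcal P1$, equality holds for every uncoded placement with $\sum_ib_i=L$.*

Let $V_k$ be the set of maps read in transmission $k$, and let $Z_k$ be their values. Entropies $H$ are taken over the files with the maps fixed, and $\mathbb E$ averages over the maps. The only property of the network used in Lemmas 1–3 is that $V_1,V_2,\dots$ are i.i.d.

Write $[n]=\{1,\dots,n\}$. Let $N_i$ be the first $n$ such that $[n]$ recovers file $i$. Let $R_i\ge2$ be the first $n$ such that $[n]\setminus\{k\}$ recovers it for *every* $k\le n$. Both properties persist as $n$ grows, and both are invariant under permutations of $V_1,\dots,V_n$. Either time may be infinite, and we set $1/\infty=0$.

The first lemma adapts the entropy argument of [10], [11] to a random set of files.

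**Lemma 1.** $\displaystyle\sum_{i=1}^K\mathbb E\Big[\frac1{R_i-1}\Big]\le\mathbb E\,H(Z_1).$

*Proof:* Fix $n\ge2$ and the maps, and let $S=\{i:R_i\le n\}$. Han's inequality [13], conditioned on $W_S$, states that

$$\sum_{k=1}^nH(Z_{[n]\setminus\{k\}}\mid W_S)\ge(n-1)H(Z_{[n]}\mid W_S).$$

Each tuple appearing here determines $W_S$. Each conditional entropy therefore equals the unconditional one minus $|S|$, and

$$\sum_{k=1}^nH(Z_{[n]\setminus\{k\}})-(n-1)H(Z_{[n]})\ge|S|.\tag{4}$$

Put $e_n=\mathbb E\,H(Z_{[n]})/n$. Averaging (4) and dividing by $n(n-1)$ gives

$$e_{n-1}-e_n\ge\sum_{i=1}^K\frac{\mathbb P(R_i\le n)}{n(n-1)}.$$

Sum over $n\ge2$, using $e_n\ge0$ and $\sum_{n\ge r}\frac1{n(n-1)}=\frac1{r-1}$. ∎

Outage concerns $N_i$ rather than $R_i$. The next lemma passes from one to the other, with no loss for uncoded placements.

**Lemma 2.** *For every $i$, $\ \mathbb E[1/(R_i-1)]\ge s_i$.*

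*Proof:* Drop the index $i$, so that $o(n)=\mathbb P(N>n)$ and $o(0)=1$. For $1\le k\le n$, let

$$w(k,n)=\frac{\mathbb P(N\le k,\ R>n)}k,\qquad w(0,n)=0.$$

On the event $\{N\le k<R\}$, call $j\le k$ *pivotal* if $[k]\setminus\{j\}$ does not recover the file. The number $Q_k$ of pivotal indices is at least one. Define

$$X_1=\mathbf 1\{N=1\},\qquad X_k=\frac{Q_k-1}{k(k-1)}\,\mathbf 1\{N\le k<R\}\quad(k\ge2).$$

Then $X_k$ is a nonnegative function of $V_1,\dots,V_k$. Let $\beta_k=\mathbb EX_k$.

The event $E=\{N\le k,\ R>n\}$ is invariant under permutations of $V_1,\dots,V_k$. On $E$, we have $N\le k-1$ exactly when $k$ is not pivotal. Hence $\mathbb P(N\le k-1,\ R>n)=\mathbb E[(1-Q_k/k)\mathbf 1_E]$, which gives

$$w(k,n)-w(k-1,n)=\mathbb E\big[X_k\mathbf 1\{R>n\}\big].\tag{5}$$

For $k=1$, (5) holds by definition.

If $N\le k$ and $\{k+1,\dots,n\}$ also recovers the file, then deleting any one transmission leaves one of two disjoint recovering sets intact, so $R\le n$. By independence, the right side of (5) is thus at most $\beta_k\,o(n-k)$. Writing $u_n=w(n,n)$ and summing over $k$, we obtain

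$$u_n\le\sum_{k=1}^n\beta_k\,o(n-k).\tag{6}$$

Let $d_k=\mathbb P(R=k)/(k-1)$ for $k\ge2$, and let $d_1=u_0=0$. Since $R=k$ implies $N\le k-1$, we have $w(k-1,k)=u_{k-1}-d_k$. Taking $n=k$ in (5) gives

$$\beta_k=u_k-u_{k-1}+d_k.\tag{7}$$

For $0\le t<1$, define

$$U(t)=\sum_{n\ge1}u_nt^n,\qquad D(t)=\sum_{n\ge2}d_nt^n,\qquad A(t)=\sum_{n\ge0}o(n)t^n,$$

and let $Y=(1-t)(1+U)+D>0$. By (6) and (7), $U\le((1-t)U+D)A$. Equivalently,

$$U+(1-t)A\le YA.\tag{8}$$

Because $nu_n=\mathbb P(N\le n<R)$, and with the convention $t^\infty=0$,

$$t(1-t)U'=\mathbb E\,t^N-\mathbb E\,t^R=\big(1-(1-t)A\big)-\big(tD'-D\big).$$

Differentiating $Y$ and using this identity,

$$tY'=-t(1+U)+1-(1-t)A+D=Y-U-(1-t)A\overset{(a)}\ge-(A-1)Y,$$

where (a) is (8). Since $Y(0)=1$, integration yields

$$Y(t)\ge\exp\Big(-\sum_{n\ge1}\frac{o(n)t^n}n\Big).$$

Let $t\uparrow1$. As $u_n\le1/n$, we have $(1-t)(1+U)\to0$. Therefore $Y(t)\to\sum_nd_n=\mathbb E[1/(R-1)]$, and the right side tends to $s$. ∎

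*Proof of Theorem 1:* Combine Lemmas 1 and 2 with $\mathbb E\,H(Z_1)\le\mu L$. For an uncoded placement under $\mathcal P1$, $o_i(n)=(1-b_ip_{\rm c})^n$, so $s_i=b_ip_{\rm c}$. ∎

Inequality (3) involves the particular weights $1/n$. A single-crossing comparison, familiar from reliability theory [14], extends its reach to all weights that decay faster.

**Lemma 3.** *For every nonincreasing sequence $c_n\ge0$ and every $i$,*

$$\sum_{n\ge1}\frac{c_n}n\,o_i(n)\ge\sum_{n\ge1}\frac{c_n}n(1-s_i)^n.$$

*Proof:* We use the following case of Finner's inequality [15]. If $n\ge2$, the $V_k$ are independent, and each event $E_k$ depends only on $(V_j)_{j\in[n]\setminus\{k\}}$, then $\mathbb P(\bigcap_{k\le n}E_k)\le\prod_{k\le n}\mathbb P(E_k)^{1/(n-1)}$. Let $E_k$ be the event that $[n]\setminus\{k\}$ does not recover file $i$. This gives $o_i(n)\le o_i(n-1)^{n/(n-1)}$, so $o_i(n)^{1/n}$ is nonincreasing.

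If $s_i=0$, then $o_i$ cannot decay geometrically. Hence $o_i\equiv1$ and the two sides agree. Otherwise the numbers $\delta_n=(o_i(n)-(1-s_i)^n)/n$ are absolutely summable, and their sum is zero by (2). Either they all vanish, or there is an $m$ with $\delta_n\ge0$ for $n<m$ and $\delta_n<0$ for $n\ge m$. In the latter case $\sum_nc_n\delta_n=\sum_n(c_n-c_m)\delta_n\ge0$. ∎

### B. Known or random transmission limit

Consider $\mathcal P1$. Let the limit equal $n$ with probability $\omega_n$, independently of everything else, and average all success probabilities over it. Let $J$ be the number of covered transmissions within the limit, and put

$$a_k=k\,\mathbb P(J=k)=k\sum_n\omega_n\binom nkp_{\rm c}^k(1-p_{\rm c})^{n-k}.$$

**Theorem 2.** *The following hold under $\mathcal P1$.*

*(a) If $a_1\ge a_2\ge\cdots$, then for every scheme some uncoded placement delivers each file with at least the same probability.*

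*(b) If $a_2>a_1$, then for some $K$ and $L$, and all sufficiently small Zipf parameters, a scheme using XORs of files has a higher hit probability than every uncoded placement.*

*(c) For every $\omega$ and every scheme, some uncoded placement delivers each file with at least $1-1/e$ times the probability.*

*Proof:* The maps read in successive covered transmissions are i.i.d. and independent of $J$, and each has a value of entropy at most $L$. We apply the lemmas to this sequence. Let $\tilde o_i(k)$ be the outage probability after $k$ covered transmissions.

(a) Put $b_i=\exp(-\sum_k\tilde o_i(k)/k)\le1$. By Lemmas 1 and 2, $\sum_ib_i\le L$. By Lemma 3 with $c_k=a_k$, the outage probability of file $i$ is

$$\mathbb P(J=0)+\sum_{k\ge1}\frac{a_k}k\tilde o_i(k)\ge\mathbb E(1-b_i)^J=\sum_n\omega_n(1-b_ip_{\rm c})^n.$$

(b) See Appendix A.

(c) Put $b_i=\mathbb E[1/(R_i-1)]\le1$, which is feasible by Lemma 1. In the notation of Lemma 2, (7) and $\beta_j\ge0$ give

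$$\frac{1-\tilde o_i(k)}k=u_k+\frac{\mathbb P(R_i\le k)}k\le u_k+\sum_{j\le k}d_j=\sum_{j\le k}\beta_j\le\sum_{j\ge1}\beta_j=b_i.$$

The claim follows from $1-(1-b)^k\ge(1-1/e)\min\{1,kb\}$. ∎

We now specialize to the setting of [1].

**Corollary 1 (Known limit).** *Under $\mathcal P1$, $\mathtt P^*(n)$ is the largest hit probability of any scheme, for all $K$, $L$ and popularities, if and only if $np_{\rm c}\le1$.*

*Proof:* For $1\le k\le n$, we have $a_{k+1}/a_k=(n-k)p_{\rm c}/(k(1-p_{\rm c}))$. This ratio decreases in $k$, and at $k=1$ it is at most one exactly when $np_{\rm c}\le1$. ∎

**Corollary 2 (Random limit).** *Consider $\mathcal P1$ with any $T$ and $\alpha$. If $n\omega_n$ is nonincreasing, then an uncoded placement is optimal among all schemes, for all $K$, $L$ and popularities. This fails for $\omega_n\propto n^{-\theta}$ on $\{1,\dots,M\}$ whenever $\theta<1$ and $M$ is large enough.*

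*Proof:* Let $\tau_k$ be the index of the $k$th covered transmission, and let $c_n=n\omega_n$. The identity $k\binom nk=n\binom{n-1}{k-1}$ gives $a_k=\mathbb E\,c_{\tau_k}$. Since $\tau_k<\tau_{k+1}$, the first claim follows from Theorem 2(a). For the second, $a_2/a_1\to\mathbb E\tau_2^{1-\theta}/\mathbb E\tau_1^{1-\theta}>1$ as $M\to\infty$, so Theorem 2(b) applies. ∎

### C. Unknown transmission limit

Suppose that one scheme must serve every limit up to $M$. The smallest worst-case loss against the placements of [1] is

$$\Pi(M)=\inf_{\text{schemes}}\ \max_{1\le n\le M}\frac{\mathtt P^*(n)}{\mathtt P_{\rm hit}(n)}.$$

Logarithmic losses are familiar when one allocation must serve many concave objectives [16]. Here Theorem 1 identifies the exact asymptotics, with all codes allowed.

**Theorem 3.** *Fix $L$, $T$, $\alpha$, either policy, and a Zipf parameter $0<\gamma<1$. If $M\to\infty$ and $K/M\to\infty$, then*

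$$\Pi(M)=(1+o(1))\,\frac{\gamma^\gamma}{\Gamma(\gamma)}\,(\ln M)^{1-\gamma}.$$

*With $\Lambda=\sum_{j\le M}1/j$ and $\eta=1/\ln\Lambda$, this is attained by the uncoded placement*

$$b_i=\Big(\frac{(1-\eta)L}{i\Lambda}+\frac{\eta}{5\,i^{5/4}}\Big)\mathbf 1\{i\le M\}.\tag{9}$$

*Proof:* See Appendix B. ∎

## IV. Results and Discussion

*1) Comparison of coded and uncoded placements:* Take $K=2$, $L=1$ and $\mathcal P1$. Let each SCBS store $W_1$, $W_2$ or $W_1\oplus W_2$ with equal probabilities. The outage after $k\ge1$ covered transmissions is $2\cdot3^{-k}$, against $2^{-k}$ for even uncoded caching. The code thus loses at $k=1$ and wins at every $k\ge2$. However, $\exp(-\sum_k2\cdot3^{-k}/k)=4/9$. Whenever $a_k$ is nonincreasing, the code is therefore no better than the uncoded placement $(4/9,4/9)$, which leaves a ninth of the caches empty.

*2) Effect of the SIR threshold:* For $\alpha=4$, the condition of Corollary 1 reads $n\le1+\sqrt T\arctan\sqrt T$. At thresholds of $0$, $5$, $10$ and $15$ dB, it holds up to $n=1$, $2$, $4$ and $8$, respectively. For larger $n$, coding helps for some libraries, but never by more than a factor $e/(e-1)$.

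*3) Effect of an unknown limit:* For $0<\gamma<1$ and large libraries, no code removes the sensitivity to $n$ observed in [1], since $\Pi(M)\to\infty$. The growth is slow, however. For $\gamma=1/2$, the loss is asymptotic to $\sqrt{\ln M/(2\pi)}$, although this should not be read as an estimate for small $M$. Placement (9) uses the ranking of the files but not $\gamma$, $T$, $\alpha$ or the policy. Its main term is the $1/i$ profile of harmonic broadcasting [17]. For $\gamma>1$ the loss stays bounded, because storing file 1 everywhere gives a hit probability of at least $f(1)/\zeta(\gamma)$.

*4) Effect of decoding errors:* Suppose that a file counts as recovered once its conditional entropy is at most $\varepsilon\in(0,1)$. Lemmas 2 and 3 are unchanged, since recovery remains monotone and symmetric. The right side of (4) becomes $(1-n\varepsilon)^+|S|$. The right side of (3) therefore grows by at most

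$$K\sum_{n\ge2}\frac{\min\{1,n\varepsilon\}}{n(n-1)}\le K\varepsilon\big(3+\ln(1/\varepsilon)\big).$$

## V. Conclusions

We have shown that, under infinite mobility, the outage probabilities of any caching scheme obey a Kraft inequality, which is tight for uncoded placements under cache-agnostic cell selection. For that policy, the optimum of [1] is always optimal among all codes exactly when $np_{\rm c}\le1$. For both policies and large Zipf libraries with $0<\gamma<1$, the inequality gives the exact asymptotic price of an unknown transmission limit. The proofs rely on independent transmissions and do not cover static users.

## Appendix

### A. Proof of Theorem 2(b)

The construction mixes a few parities into an uncoded placement, an idea also used for random access in [7]. Choose an integer $d\ge2$ with $(1-1/d)a_2>a_1$. Let $K=d(d-1)$ and $L=(d-1)^2$, and split the library into $d-1$ groups of $d$ files. For a small $\varepsilon>0$, each SCBS independently does one of the following.

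- With probability $1-(d-1)\varepsilon$, it stores all but one uniformly chosen file of each group.
- Otherwise, it picks a group uniformly and stores the XOR of that group together with all files of the other groups. This takes $1+d(d-2)=L$ units.

Fix a requested file $i$. An SCBS that does not hold it is of one of two types. With probability $x=(1-(d-1)\varepsilon)/d$, it holds the other $d-1$ files of the group and sends their XOR. With probability $\varepsilon$, it holds the XOR of the whole group and sends that. One packet of each type gives $W_i$, so $\tilde o_i(k)=x^k+\varepsilon^k$ for $k\ge1$.

Under uniform popularity, convexity shows that the best uncoded placement is $b_i=L/K=1-1/d$. The outage probability of our scheme minus that of this placement is

$$\Delta(\varepsilon)=\sum_{k\ge1}\frac{a_k}k\big(x^k+\varepsilon^k-d^{-k}\big).$$

We have $\Delta(0)=0$. Since $a_k/k\le1$, we may differentiate term by term:

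$$\Delta'(0)=a_1-\frac{d-1}d\sum_{k\ge1}a_kd^{1-k}\le\frac1d\Big(a_1-\frac{d-1}d\,a_2\Big)<0.$$

Hence $\Delta(\varepsilon)<0$ for small $\varepsilon>0$. Both the hit probability of the scheme and the uncoded optimum are continuous in the popularities, so the strict gain persists for small $\gamma>0$. ∎

### B. Proof of Theorem 3

Let $G(n)$ and $G^*(n)$ denote $\mathtt P_{\rm hit}(n)$ and $\mathtt P^*(n)$ multiplied by $\sum_{j\le K}j^{-\gamma}$. Implied constants depend only on $\gamma$, $L$ and $\mu$. Note that $\Lambda\sim\ln M$.

*1) Preliminary estimates:* For $s\in[0,1]$, we have $(1-s)^ne^{ns}\ge(1-s^2)^n\ge1-ns^2$. Hence

$$0\le e^{-ns}-(1-s)^n\le ns^2e^{-ns}\le s.\tag{10}$$

Writing $f=f(b)$, (1) gives $\mu b-f=\kappa bf$ with $0\le\kappa\le\mu$. Thus $0\le e^{-nf}-e^{-n\mu b}\le\kappa b\,nfe^{-nf}\le\mu b$. Together with (10) and $f\le\mu b$, this yields

$$\big|(1-f(b))^n-e^{-n\mu b}\big|\le\mu b.\tag{11}$$

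Also, integration by parts gives

$$\int_0^\infty y^{\gamma-2}(1-e^{-sy})\,dy=\frac{\Gamma(\gamma)}{1-\gamma}\,s^{1-\gamma}.\tag{12}$$

*2) The optimum for known $n$:* We claim that, uniformly in $n\le M$,

$$G^*(n)=\frac{\gamma^\gamma}{1-\gamma}(n\mu L)^{1-\gamma}+O(1).\tag{13}$$

Since $G^*(n)\le n\mu L$, we may assume that $n$ is large. By (11), $G^*(n)$ is within $\mu L$ of the maximum of $\sum_ii^{-\gamma}(1-e^{-y_i})$ subject to $0\le y_i\le n\mu$ and $\sum_iy_i\le n\mu L$.

Let $m=n\mu L/\gamma$, which is at most $K$ for large $M$, and let $y_i^*=\gamma\max\{0,\ln(m/i)\}$. Comparison with an integral gives

$$\gamma(m-1-\ln m)\le\sum_iy_i^*\le\gamma m=n\mu L,$$

so $\mathbf y^*$ is feasible for large $n$. Each $y_i^*$ maximizes $i^{-\gamma}(1-e^{-y})-m^{-\gamma}y$ over $y\ge0$. No feasible vector can therefore exceed the value of $\mathbf y^*$ by more than $\gamma m^{-\gamma}(1+\ln m)=O(1)$. That value is

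$$\sum_{i\le m}(i^{-\gamma}-m^{-\gamma})=\frac\gamma{1-\gamma}\,m^{1-\gamma}+O(1),$$

which proves (13).

*3) Lower bound:* Suppose that a scheme satisfies $G^*(n)\le rG(n)$ for all $n\le M$. The sequence $c_n=n^{\gamma-1}\mathbf 1\{n\le M\}$ is nonincreasing, so Lemma 3 gives

$$\sum_{n\le M}n^{\gamma-2}G(n)\le\sum_{i=1}^Ki^{-\gamma}\sum_{n\le M}n^{\gamma-2}\big(1-(1-s_i)^n\big),$$

where $\sum_is_i\le\mu L$ by Theorem 1.

Since $1-(1-s)^n\le ns$, the files $i>M$ contribute at most $M^{-\gamma}\mu L\sum_{n\le M}n^{\gamma-1}\le\mu L/\gamma$. For $i\le M$, we use (10) and the fact that the integrand in (12) is decreasing. The inner sum is then at most $\Gamma(\gamma)s_i^{1-\gamma}/(1-\gamma)+\zeta(2-\gamma)s_i$. By Hölder's inequality, $\sum_{i\le M}i^{-\gamma}s_i^{1-\gamma}\le\Lambda^\gamma(\mu L)^{1-\gamma}$. Hence

$$\sum_{n\le M}n^{\gamma-2}G(n)\le\frac{\Gamma(\gamma)(\mu L)^{1-\gamma}}{1-\gamma}\,\Lambda^\gamma+O(1).$$

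On the other hand, (13) gives

$$\sum_{n\le M}n^{\gamma-2}G^*(n)=\frac{\gamma^\gamma(\mu L)^{1-\gamma}}{1-\gamma}\,\Lambda+O(1).$$

Dividing, we obtain $r\ge(1-o(1))\gamma^\gamma\Lambda^{1-\gamma}/\Gamma(\gamma)$, uniformly over schemes.

*4) Upper bound:* Since $\zeta(5/4)\le5$ and $L\ge1$, placement (9) is feasible for large $M$.

First let $n\le\Lambda^2$. Each file $i\le n^{4/5}$ has $nb_i\ge\eta/5$. As $f(b)\ge\mu b/(1+\mu)$, it is delivered with probability $\Omega(\eta)$. Thus $G(n)=\Omega(\eta\,n^{4(1-\gamma)/5})$, and (13) gives

$$\frac{G^*(n)}{G(n)}=O\big(\Lambda^{2(1-\gamma)/5}\ln\Lambda\big)=o(\Lambda^{1-\gamma}).$$

Now let $\Lambda^2<n\le M$, and put $\xi=n\mu(1-\eta)L/\Lambda$. Uniformly in this range, $\xi\to\infty$ and $\xi/M\to0$. We have

$$G(n)+\mu L\overset{(a)}\ge\int_1^Mu^{-\gamma}(1-e^{-\xi/u})\,du=\xi^{1-\gamma}\int_{\xi/M}^{\xi}y^{\gamma-2}(1-e^{-y})\,dy\overset{(b)}=(1-o(1))\frac{\Gamma(\gamma)}{1-\gamma}\,\xi^{1-\gamma},$$

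where (a) uses (11), the first term of (9) and the monotonicity of the integrand, and (b) uses (12). By (13), $G^*(n)/G(n)\le(1+o(1))\gamma^\gamma\Lambda^{1-\gamma}/\Gamma(\gamma)$ throughout this range. ∎
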